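# A NECESSARY AND SUFFICIENT CONDITION FOR THE CONVERGENCE OF SELF-SUPERVISED LEARNING WITH GUARD ZONES

Claude

*Autonomous unpublished manuscript*

**Abstract** — In the self-supervised recognition system of Pal *et al.*, a classifier labels its own training samples, and ellipsoidal guard zones decide which of them may update the class means and variances. Pathak and Pal studied its convergence under a fixed model of labelling errors, which leaves out the effect of the estimates on later labels.

We settle the question with this feedback included, for $N\ge2$ features and zones of squared radius $\rho>N+2$. Among all decision rules based on the squared weighted distance $q$ and the generalized variance $D$ of a class, essentially one guarantees convergence: choose the class with the largest $(\rho-q)D^{-1/(\rho-N)}$. With this rule the estimates converge almost surely for every bounded analytic density with second moments, provided each class keeps a positive share of the samples. With any other rule, including the original one and Gaussian maximum likelihood, there is an open set of densities for which each class keeps its share and yet a variance estimate oscillates for ever between arbitrarily distant values. The original system can even simulate any autonomous differential equation of order $N$.

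Self-supervised learning  Guard zone  Convergence  Oscillation  Stochastic approximation

## 1. INTRODUCTION

This work concerns the recognition system of Pal, Datta and Dutta Majumder [1] and its analysis by Pathak and Pal [2]. The system assigns each input to the class nearest in a variance-weighted distance. If the input also lies in an ellipsoid about the current mean of that class, the guard zone, it is used to update the mean and the variances. The zone is meant to take the place of a teacher.

Pathak and Pal asked whether such a system converges. They described the wrong labels by Chittineni's model [3], in which the given label is independent of the features once the true class is known. Related papers generalize the algorithm, select the size of the zone and examine the effect of wrong samples [4–7]. In the system itself, however, the label is a function of the features and of the current estimates. To our knowledge it has remained open whether this closed loop settles down.

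Convergence is known for other procedures that label their own samples, among them sequential $k$-means [8, 9], classification EM [10], Bregman clustering [11] and trimmed clustering [12]. Each is derived from a criterion that it improves, and any rejection of samples comes from the same criterion. Guard zones were not obtained in this way. It is also known that only Bregman losses are always minimized by the mean [13], but this does not say what a procedure without such a loss will do.

We show that the guard zone has a criterion of its own, and that this criterion dictates the classifier. With that classifier the system converges. With every other it can oscillate indefinitely, with any amplitude. For the rule of [1], a suitable input distribution makes the variance estimates follow a prescribed differential equation.

## 2. THE RECOGNITION SYSTEM

Let there be $m\ge2$ classes and $N\ge2$ features. We suppose that

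(A1) the inputs $X_1,X_2,\ldots$ are independent, with a common density $f$ on $\mathbb R^N$.

The state of a class is $\vartheta=(a,\ell)\in\mathbb R^{2N}$, where $a$ is its estimated mean and $s_n=e^{\ell_n}$, $n=1(1)N$, are its estimated variances. The state of the system is $\theta=(\theta_1,\ldots,\theta_m)$. For a point $x$ put

$$z_n=\frac{x_n-a_n}{\sqrt{s_n}},\qquad q=\sum_n z_n^2,\qquad L=\sum_n\ell_n .$$

Thus $e^L$ is the generalized variance. Squares of vectors are taken coordinatewise, and $\mathbf 1=(1,\ldots,1)^T$.

The guard zone of the class is $\{x:q\le\rho\}$. In the notation of [2], $\rho=\lambda^{-2}$. We suppose that

(A2) $\rho>N+2$, and we write $\kappa=\rho-N$.

This is the natural range. The uniform distribution on a zone has variances $\rho s_n/(N+2)$, so a zone with $\rho<N+2$ shrinks wherever the density is flat.

### 2.1. *The decision rule*

An input receives the label of the class with the largest value of a discriminant $\varphi(q,L)$. Ties go to the smallest index. We suppose that

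(A3) $\varphi$ is continuous on $[0,\infty)\times\mathbb R$ and continuously differentiable for $q>0$, with $\varphi_q<0$, and $\varphi\to-\infty$ as $q\to\infty$.

With one prototype per class, the fuzzy membership rule of [1, 2] is equivalent to $\varphi=-q$. Gaussian maximum likelihood is $\varphi=-q-L$. The distance of Gustafson and Kessel [14] gives $\varphi=-qe^{L/N}$. The rule that will concern us most is

$$u(x,\vartheta)=(\rho-q)\,e^{-L/\kappa}. \tag{1}$$

We call $\varphi$ *matched* to the guard zone if

$$\varphi_L=\frac{\rho-q}{\kappa}\,\varphi_q\qquad(0<q<\rho,\ L\in\mathbb R). \tag{2}$$

Equation (2) says that $\varphi$ is constant on the level curves $q=\rho-ce^{L/\kappa}$ of $u$. A matched $\varphi$ is therefore a strictly increasing function of $u$ for $q\le\rho$, and takes smaller values for $q>\rho$. It gives the same label as (1) to every input that lies in some zone. In this sense there is only one matched rule.

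### 2.2. *The learning algorithm*

Let $R_k(\theta)$ be the set of points that receive the label $k$ and lie in the $k$th zone. If $X_t\in R_k(\theta(t-1))$, the sample is *accepted* for class $k$. The first and second raw moments of that class then move a fraction $\gamma=\gamma_k(t)$ of the way towards $X_t$ and $X_t^2$, as in equations (B.2)–(B.3) of [2]. Equivalently,

$$a\leftarrow a+\gamma(X_t-a),\qquad s_n\leftarrow s_n(1-\gamma)(1+\gamma z_n^2). \tag{3}$$

No other estimate changes. The initial variances are positive.

The gain is $\gamma_k(t)=1/(n_k(t-1)+1)$, where the counter $n_k$ starts at a value $n_0\ge1$, the weight given to the prototypes. It may count the samples labelled $k$, as in [2], or the samples accepted for $k$, or all samples. Our results hold for each convention. In each case $\gamma_k(t)$ is known before $X_t$ is seen, and

$$\frac1{n_0+t}\le\gamma_k(t)\le\frac1{n_0+1},\qquad \sum_t I_k(t)\gamma_k(t)^2\le\frac1{n_0}, \tag{4}$$

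where $I_k(t)$ indicates acceptance for class $k$.

### 2.3. *Self-consistent states*

Put $Y(x,\vartheta)=(x-a,\ z^2-\mathbf 1)$. The update (3) changes $\vartheta$ by $\gamma Y+O(\gamma^2)$, with a constant depending only on $N$ and $\rho$. Define

$$p_k(\theta)=\int_{R_k(\theta)}f\,dx,\qquad h_k(\theta)=\int_{R_k(\theta)}Y(x,\theta_k)f\,dx .$$

A state is *self-consistent* if $p_k>0$ and $h_k=0$ for $k=1(1)m$. Each class then has exactly the mean and variances of the samples that it accepts. Departure from $h=0$ is measured by

$$\Delta(\theta)=\sum_k h_k^TG(\theta_k)h_k,$$

where $G$ is the positive definite block diagonal matrix

$$G(\vartheta)=e^{-L/\kappa}\operatorname{diag}(2/s_1,\ldots,2/s_N,\ H),\qquad H=I+\mathbf 1\mathbf 1^T/\kappa .$$

Finally, let

$$V(\theta)=\int\max\{0,u(x,\theta_1),\ldots,u(x,\theta_m)\}\,f(x)\,dx, \tag{5}$$

and let $V_j^*$ be the supremum of this expression over systems with $j$ classes.

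## 3. CONVERGENCE OF THE SYSTEM

Condition (C1) of [2] keeps the probability of acceptance away from zero. Its counterpart for the closed loop is the event

(C) $\quad\liminf_t\,p_k(\theta(t))>0$ for $k=1(1)m$.

**Theorem 1.** *Let $\varphi$ be matched and $f$ bounded. For every initial state and every $n_0$, the following hold.*

*(a) Almost surely, $V(\theta(t))$ converges and $\sum_t\Delta(\theta(t))/t<\infty$.*

*(b) If $f$ has second moments, then almost surely on (C) the sequence $\theta(t)$ is bounded and all its limit points are self-consistent.*

*(c) If, in addition, $f$ is real analytic, then almost surely on (C) the sequence $\theta(t)$ converges.*

*(d) There are initial states with $V(\theta(0))>V_{m-1}^*$. From any such state, (C) has probability at least $1-C/n_0$, with $C$ independent of $n_0$.*

The proof is in Appendix A. The next theorem is its converse. Open sets of densities refer to the $L^1$ distance.

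**Theorem 2.** *Suppose that $\varphi$ is not matched, and let $A>0$. There are a non-empty open set of densities, a non-empty open set of initial states and constants $c,C>0$ for which the following holds with probability at least $1-C/n_0$:*

$$p_k(\theta(t))\ge c\quad\text{and}\quad\Delta(\theta(t))\ge c\qquad\text{for all }k\text{ and }t,$$

*and the last variance estimate of the first class satisfies*

$$\liminf_t s_N(t)\le e^{-A},\qquad\limsup_t s_N(t)\ge e^{A}.$$

Finite Gaussian mixtures are dense among densities, and they satisfy all the hypotheses on $f$ in Theorem 1. The two theorems therefore give the main result.

**Corollary 2.1.** *The following are equivalent.*

*(i) The decision rule is matched.*

*(ii) For every finite Gaussian mixture, initial state and $n_0$, the estimates converge almost surely on (C).*

*(iii) For every bounded density, initial state and $n_0$, $\liminf_t\Delta(\theta(t))=0$ almost surely.*

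**Corollary 2.2.** *For no $\rho>N+2$ is convergence on (C) guaranteed by the original rule, the Gaussian rule or the Gustafson–Kessel rule.*

Indeed, their ratios $\varphi_L/\varphi_q$ are $0$, $1$ and $q/N$, and none satisfies (2).

*Remark.* For fixed $q$ and $L$ we have $u=\rho-q-L+O(1/\rho)$ as $\rho\to\infty$. The Gaussian rule is thus the matched rule of an infinitely large zone, and of no finite one.

For the original rule much more can happen than oscillation. From now on $\ell(t)$ denotes the vector of log-variances of the first class. Let $F$ be a continuous vector field on a neighbourhood of a compact set $K\subset\mathbb R^N$. An *$\varepsilon$-solution* is a Lipschitz path $\Lambda$ with $|\Lambda'-F(\Lambda)|\le\varepsilon$ almost everywhere.

We say that the system *simulates* $F$ on $K$ if, for every $\varepsilon>0$, there are constants $\delta,c,C>0$, a non-empty open set of densities, and a non-empty open set of initial values for the remaining parameters, with the following property. For any $\ell(0)\in K$, with probability at least $1-C/n_0$, there is an $\varepsilon$-solution starting at $\ell(0)$ such that

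$$|\ell(t)-\Lambda(\tau_t)|\le\varepsilon,\qquad \tau_t=\delta\sum_{i\le t}\gamma_1(i)\,p_1(\theta(i-1)), \tag{6}$$

up to and including the first exit of $\ell(t)$ from $K$, and all $p_k\ge c$ before that exit. If there is no exit, (6) holds for all time and $\tau_t\to\infty$ by (4).

**Theorem 3.** *With the original rule $\varphi=-q$, the system simulates on every compact set every field*

$$F=\nabla\Psi+\chi\mathbf 1,$$

*where $\Psi$ is continuously differentiable and $\chi$ is a continuous scalar function.*

**Corollary 3.1.** *With two features, the original system simulates every continuous planar vector field. With $N$ features it simulates, after a fixed linear change of coordinates, every equation*

$$\xi^{(N)}=g(\xi,\xi',\ldots,\xi^{(N-1)}),\qquad g\text{ continuous}.$$

For the three formant features of [1], these include the well-known chaotic equations of third order [15]. Theorems 2 and 3 and Corollary 3.1 are proved in Appendix B.

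## 4. DISCUSSION

The supervisor and the classifier cannot be designed separately. The zone is the set where $u\ge0$, and an accepted sample moves its class in a direction that raises $u$ at that sample. In raw-moment coordinates, $u$ is the tangent plane of the convex function $\kappa e^{-L/\kappa}$, evaluated at $(x,x^2)$. The matched system is therefore a sequential Bregman clustering [11] with one extra class, of score zero, for rejected samples. For a single class, (5) is a criterion of the type used by Fujisawa and Eguchi [16].

With any other rule, a sample can pass between two classes that give it different scores. The proof of Theorem 2 accumulates these differences around a closed path. That stochastic approximation can follow a cycle is well known [17], and Fiedler and Poláčik [18] obtained rich dynamics from a rank-one perturbation of a gradient system. Here the algorithm is fixed, and the dynamics must be produced by the input density alone.

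Purity of the accepted samples does not ensure convergence. In the density (B3) below, regard $U_k$ as class $k$ for $k\ge2$, and all the remaining mass as class 1. No foreign sample is ever accepted for class 1, yet its variances oscillate. The motion is driven by a small share of its own samples, which it alternately loses to a neighbour and regains. The analysis in [2] does not detect such effects, because its coefficients (6f) depend on the sample through the zone but are treated as constants when expectations are taken. We have not used the theorems of [2].

The results have limits. A self-consistent state gives the moments of the accepted samples, which in general differ from the true class moments. The Gaussian mixtures supplied by Theorem 2 may have many components, and we do not know whether oscillation occurs with exactly $m$ Gaussian classes. The cases $N=1$ and $\rho\le N+2$ are not treated.

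## 5. SUMMARY

We have studied guard-zone learning when the labels come from the classifier being trained. For $N\ge2$ and $\rho>N+2$, convergence is guaranteed, in either sense of Corollary 2.1, exactly when the decision rule is matched. The matched system ascends the criterion (5). Every other rule admits permanent oscillations of arbitrary size, which survive small changes in the input distribution. The original system is repaired by multiplying the margin $\rho-q$ of each class by the power $-1/(\rho-N)$ of its generalized variance before the classes are compared.

## APPENDIX A

Here $\varphi$ is matched and $f$ is bounded. Writing $u_k=u(\cdot,\theta_k)$, we have $V=\sum_k\int_{R_k}u_kf$. Positive constants $c,C$ may change from line to line. Three lemmas are needed.

**Lemma 1.** *We have $\nabla_\vartheta u=GY$. If $x$ and $\tilde x$ lie in the zone of $\vartheta$, and $\vartheta^+$ is the update of $\vartheta$ by $\tilde x$ with gain $\gamma\le1/2$, then*

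$$\bigl|u(x,\vartheta^+)-u(x,\vartheta)-\gamma\,Y(x,\vartheta)^TG(\vartheta)Y(\tilde x,\vartheta)\bigr|\le C\gamma^2e^{-L/\kappa},$$

*where $C$ depends only on $N$ and $\rho$.*

*Proof.* Since $1-(\rho-q)/\kappa=(q-N)/\kappa$,

$$\frac{\partial u}{\partial a_n}=e^{-L/\kappa}\,\frac{2(x_n-a_n)}{s_n},\qquad \frac{\partial u}{\partial\ell_n}=e^{-L/\kappa}\Bigl(z_n^2-1+\frac{q-N}{\kappa}\Bigr).$$

This is the first assertion. With $w_n=(1-\gamma)(1+\gamma\tilde z_n^2)$,

$$e^{L/\kappa}u(x,\vartheta^+)=\Bigl(\rho-\sum_n\frac{(z_n-\gamma\tilde z_n)^2}{w_n}\Bigr)\prod_nw_n^{-1/\kappa}.$$

The right side is a smooth function of $(\gamma,z,\tilde z)$ on a fixed compact set. Taylor's formula in $\gamma$ gives the second assertion. ∎

**Lemma 2.** *(i) Let $g$ be a linear combination of $1,x_n,x_n^2$, $n=1(1)N$, whose coefficient vector has norm one. Within any fixed ball, the set $\{|g|\le\eta\}$ has probability at most $C\sqrt\eta$, uniformly in $g$.*

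*(ii) On the open set where $\theta_1,\ldots,\theta_m$ are distinct, $p_k$ and $h_k$ are locally Hölder continuous with exponent $1/2$, and $V$ is continuously differentiable with $\nabla_{\theta_k}V=G(\theta_k)h_k$.*

*Proof.* (i) If all the non-constant coefficients are small enough, then $|g|\ge1/2$ on the ball. Otherwise choose a variable with a coefficient that is not small. On each line in that direction, the part of the set within the ball has length at most $C\sqrt\eta$. Apply Fubini's theorem and the bound on $f$.

(ii) The polynomial $u(\cdot,\vartheta)$ determines the zone, and hence $\vartheta$. So the polynomials $u_k$ and $u_j-u_k$ have coefficient norms locally bounded below. If a point changes region between $\theta$ and $\tilde\theta$, one of these polynomials has absolute value at most $C|\theta-\tilde\theta|$ there. Part (i) gives the Hölder bound. Ties in (5) have probability zero, so we may differentiate under the integral and use Lemma 1. ∎

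**Lemma 3.** *Let $f$ be real analytic, let $v\in\mathbb R$, and let $U$ be a bounded open semialgebraic set of states with distinct classes. There are $\eta>0$ and a bounded, increasing, concave $C^1$ function $\psi$ on $(0,\eta)$ such that*

$$\psi'(v-V(\theta))\,|\nabla V(\theta)|\ge1\qquad\text{whenever }\theta\in U,\ 0<v-V(\theta)<\eta .$$

*Proof.* $V(\theta)$ is the volume of $\{(x,y):0<y<f(x)\max_ku_k(x)\}$. For $\theta$ in a bounded box, these sets form a bounded subanalytic family. By [19], the volumes in such a family are polynomials in globally subanalytic functions and their logarithms. They are therefore definable in the structure $\mathbb R_{\mathrm{an,exp}}$, which is o-minimal [20].

Kurdyka's theorem [21, Theorem 1] states that for a positive definable $C^1$ function $g$ on a bounded open set there is a positive, increasing, definable $C^1$ function $\psi$ with $|\nabla(\psi\circ g)|\ge1$ wherever $g$ is small enough. Apply it to $v-V$ on $U\cap\{V<v\}$. Being definable, $\psi'$ is monotone near zero. Either it is non-increasing there, or it is bounded and $\psi$ may be replaced by a linear function. ∎

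*Proof of Theorem 1(a).* A zone has volume $Ce^{L/2}$, so $p_k\le Ce^{L_k/2}$. As $\kappa>2$,

$$e^{-L_k/\kappa}p_k\le Cp_k^{1-2/\kappa}\le C. \tag{A.1}$$

In particular $V$ is bounded. Keeping the old regions after an update gives a lower bound for the new value of $V$. Lemma 1 and (A.1) therefore yield

$$V(\theta(t))-V(\theta(t-1))\ge\sum_kI_k(t)\bigl[\gamma_k(t)\,h_k^TG(\theta_k)Y(X_t,\theta_k)-C\gamma_k(t)^2\bigr], \tag{A.2}$$

with the state on the right taken at time $t-1$.

By (4), the process $V(\theta(t))+C\sum_{i\le t}\sum_kI_k(i)\gamma_k(i)^2$ is bounded. By (A.2), its conditional expected increment is at least $\Delta(\theta(t-1))/(n_0+t)$. It is thus a bounded submartingale. It converges, and the sum of these increments has finite expectation. This proves (a). ∎

*Proof of Theorem 1(b).* We work on (C), and constants may now depend on the sample path. By the strong law for bounded martingale differences, for large $t$ each class accepts at least $ct$ of the samples $t+1,\ldots,2t$. Hence $c/t\le\gamma_k(t)\le C/t$.

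Let $M(t)$ be the sum of the raw second moments of one class. The strong law for $|X_t|^2$ gives

$$M(2t)\le e^{-c}M(t)+C,\qquad M(i)\le M(t)+C\quad(t\le i\le2t).$$

So the means and variances are bounded. Since $e^{L_k/2}\ge cp_k$, the variances are also bounded away from zero. Thus $\theta(t)$ is bounded, and its steps are $O(1/t)$.

Let $\theta^\circ$ be a limit point. In a window $[t,(1+\eta)t]$ the state moves by $O(\eta)$. By (a), the minimum of $\Delta$ over the window tends to zero as $t\to\infty$. A diagonal choice gives times along which $\theta(t)\to\theta^\circ$ and all $h_k\to0$.

Suppose that $\theta_j^\circ=\theta_k^\circ$ with $j\ne k$. Along these times, the conditional means of $x_n$ and $x_n^2$ on $R_j$ and on $R_k$ have the same limits. Both regions are non-empty, so $u_j-u_k$ is not the zero polynomial. Let $g$ be its positive multiple of norm one. Then

$$E[g\mid R_j]-E[g\mid R_k]\to0 .$$

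But $g\ge0$ on $R_j$ and $g\le0$ on $R_k$. Hence $E[\,|g|\mid R_j]\to0$, which contradicts Lemma 2(i) because $p_j\ge c$.

The classes of $\theta^\circ$ are therefore distinct. By Lemma 2(ii), $\theta^\circ$ is self-consistent. ∎

*Proof of Theorem 1(c).* We use a gradient inequality to bound the length of the averaged path, as is done for analytic criteria in [22].

Let $v=\lim V(\theta(t))$. Take $U$ as in Lemma 3, containing the limit set and with distinct classes throughout its closure. Write

$$\theta_k(t)-\theta_k(t-1)=\gamma_k(t)h_k(\theta(t-1))+\xi_k(t)+O(t^{-2}),$$

where $\xi_k(t)$ is a martingale difference with conditional variance $O(t^{-2})$. The series $\sum t^{1/3}\xi_k(t)$ converges almost surely on (C). By partial summation, the tail sums of the last two terms are $O(t^{-1/3})$.

Add these tail sums to $\theta(t)$, and interpolate linearly at the times $\tau=\sum_{i\le t}1/i$. By Lemma 2(ii), the resulting path $y$ satisfies, for large $\tau$,

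$$y'=B(\tau)\nabla V(y)+O(e^{-\tau/6}),$$

where $B$ has the blocks $t\gamma_k(t)G(\theta_k(t-1))^{-1}$ and its eigenvalues lie in $[c,C]$. For a large constant $C_1$, the function $Z=v-V(y)+C_1e^{-\tau/3}$ therefore obeys

$$-Z'\ge c\bigl(|\nabla V(y)|^2+e^{-\tau/3}\bigr).$$

It decreases to zero and so is positive.

Where $Z\ge2C_1e^{-\tau/3}$, we have $v-V(y)\ge Z/2$. Lemma 3 and concavity give

$$|\nabla V|\le\psi'(Z/2)\,|\nabla V|^2\le-C\psi'(Z/2)\,Z'.$$

Elsewhere,

$$|\nabla V|\le-Ce^{\tau/6}Z'\le-CZ^{-1/2}Z'.$$

Both final bounds are integrable in $\tau$. So $y$ has finite length, and $\theta(t)$ converges. ∎

*Proof of Theorem 1(d).* Take any system of $m-1$ classes with $V\ge V_{m-1}^*/2>0$. By (A.1), one of its classes has $p_k\ge c$ and $u_k\le C$, with constants independent of the system. Fix a ball of probability at least $1-c/2$. Cover it by finitely many sets $\{q(x,\vartheta)\le\rho/2\}$, with variances so small that $u(x,\vartheta)\ge C+1$ on them. One of these sets meets $R_k$ in probability at least some fixed $c'>0$. Adding its $\vartheta$ as a new class raises $V$ by at least $c'$. Hence $V_m^*>V_{m-1}^*$.

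Now let $V(\theta(0))=V_{m-1}^*+2\eta$ with $\eta>0$. By (A.1), $|h_k^TGY|\le C$ on the $k$th zone. Summing (A.2) gives

$$V(\theta(t))\ge V(\theta(0))+S(t)-C/n_0,$$

where $S$ is a martingale with $ES(t)^2\le C/n_0$ by (4). By Doob's inequality, with probability at least $1-C/n_0$ we have $V(\theta(t))\ge V_{m-1}^*+\eta$ for all $t$. On that event, deleting class $k$ shows that

$$\eta\le\int_{R_k}u_kf\le Cp_k^{1-2/\kappa}.$$

This gives (C). ∎

## APPENDIX B

We first find a density under which the mean of a class is stable and every choice of its variances is in equilibrium. We then perturb it so that the variances drift in a prescribed way.

Put $\alpha=2/\kappa\in(0,1)$ and

$$f_0(x)=c_0\prod_n|x_n|^{\alpha-1},$$

where $c_0$ gives the ball $|x|^2\le\rho$ mass one.

**Lemma 4.** *(i) The zone of $(0,\ell)$ has $f_0$-mass $e^{L/\kappa}$. As $a\to0$, the $f_0$-average of $Y$ over the zone of $(a,\ell)$ is*

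$$(-(1-\alpha)a,\ 0)+O(|a|^2),$$

*uniformly for $\ell$ in compact sets.*

*(ii) At $a=0$, as $P$ ranges over all polynomials, each of*

$$e^{-L/\kappa}\int_{q\le\rho}P(x^2)f_0\,dx\qquad\text{and}\qquad\int_{q\le\rho}u\,P(x^2)f_0\,dx$$

*ranges over all polynomials in $s_1,\ldots,s_N$.*

*Proof.* The substitution $x_n\mapsto\sqrt{s_n}\,x_n$ multiplies $f_0\,dx$ by $e^{L/\kappa}$. This gives the mass. It also shows that in (ii) each monomial in $x^2$ yields a positive multiple of the same monomial in $s$, and it reduces the rest of (i) to $\ell=0$.

Under $f_0$, the radius has density $N\alpha\,\rho^{-N\alpha/2}r^{N\alpha-1}$, and the direction $\omega$ is independent of it, with $E\omega\omega^T=I/N$. The average of $x_n^2$ over the centred zone is therefore $\rho\alpha/(N\alpha+2)=1$.

The zone centred at $a$ has radial boundary $\sqrt\rho+\omega\cdot a+O(|a|^2)$, which is smooth in $a$. So the averages are smooth in $a$, and that of $x$ is

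$$N\alpha\,E[\omega(\omega\cdot a)]+O(|a|^2)=\alpha a+O(|a|^2).$$

The average of $z^2-\mathbf 1$ is even in $a$ and vanishes at zero, so it is $O(|a|^2)$. ∎

Write $x=(x',x_N)$. Given real numbers $b,L_0$ and a finite positive measure $\nu(dx',d\zeta)$ with a density on $\mathbb R^{N-1}\times\mathbb R$, define

$$J(\ell)=e^{-L/\kappa}\int_{\{q\le\rho,\ \varphi(q,L)>\varphi(\zeta^2,L_0)\}}(z^2-\mathbf 1)\,d\nu, \tag{B1}$$

where $z$ and $q$ are evaluated at $x=(x',b)$ and $\vartheta=(0,\ell)$.

**Lemma 5.** *Let $F$ be continuous near a compact set $K$. If $F$ is a uniform limit on $K$ of fields*

$$H^{-1}\nabla\Psi+J, \tag{B2}$$

*with $\Psi$ continuously differentiable near $K$ and $J$ of the form (B1), then the system simulates $F$ on $K$.*

*Proof.* Polynomials in $s$ approximate $\Psi$ and its gradient uniformly on $K$. It therefore suffices to treat a field $F$ of the form (B2) in which $\Psi=\int_{q\le\rho}uP(x^2)f_0\,dx$. By the formula for $\nabla u$ in Lemma 1,

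$$H^{-1}\nabla\Psi=e^{-L/\kappa}\int_{q\le\rho}(z^2-\mathbf 1)P(x^2)f_0\,dx .$$

Fix $\varepsilon>0$. We choose small numbers $\delta,\eta,r$ and a large number $W$, in that order, with $r\le\eta^2$.

*Step 1: the density.* Let $Q$ be a cube containing the zones of all $(a,\ell)$ with $|a|\le1$ and $\ell\in K$. Put $b_2=b$, and choose $b_3,\ldots,b_m$ outside the range of $x_N$ on $Q$ so that all the $b_k$ are distinct.

For $k\ge2$ let $\theta_k^*$ have mean $(0,\ldots,0,b_k)$ and variances $(S,\ldots,S,\eta^2)$, where $S^{N-1}\eta^2=e^{L_0}$. These zones become wide and thin as $\eta\to0$. Let $U_k$ be a probability distribution with a bounded density, having the mean and variances of $\theta_k^*$, and supported where $1/2\le z_n^2\le1+1/N$ for every $n$.

Let $\nu_\eta$ be the image of $\nu$ under $(x',\zeta)\mapsto(x',b+\eta\zeta)$. The input distribution is proportional to

$$\Pi=\bigl(1+\delta P(x^2)\bigr)f_0\,1_Q\,dx+\delta\nu_\eta+W\sum_{k\ge2}U_k, \tag{B3}$$

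which is a positive measure for small $\delta$. Let $\mathcal N$ be the set of states with $\theta_1=(a,\ell)$ and

$$\ell\in K,\qquad|a|\le3\delta^{2/3},\qquad|\theta_k-\theta_k^*|\le3r\quad(k\ge2).$$

*Step 2: the drifts.* Put $d_k=h_k/p_k$, and let $d^a,d^\ell$ be the two parts of $d_1$. We show that the constants can be chosen so that, on $\mathcal N$,

$$|d^a+(1-\alpha)a|\le(1-\alpha)\delta^{2/3},\qquad|d^\ell-\delta F(\ell)|\le\tfrac12\varepsilon\delta,\qquad|d_k+\theta_k-\theta_k^*|\le r\quad(k\ge2). \tag{B4}$$

By monotonicity and continuity, the divergence of $\varphi$ in (A3) is uniform for bounded $L$. Fix $\delta$ and let $\eta\to0$. Uniformly over $\mathcal N$, the following hold.

- On the support of $U_k$, class $k$ has $q\le N+1+o(1)$, while $q\to\infty$ for every other class. This support eventually lies in $R_k$ and outside $Q$.
- On $Q$, $q\to\infty$ for the classes $k\ge3$. The same is true for class 2 at each point with $x_N\ne b$.
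- At the point $(x',b+\eta\zeta)$, the discriminant of class 2 tends to $\varphi(\zeta^2,L_0)$.

The conditions $q=\rho$ and $\varphi(q,L)=\varphi(\zeta^2,L_0)$ define $\nu$-null sets. Dominated convergence gives

$$\int_{R_1}(1,Y)\,d\Pi\ \longrightarrow\ \int_{q\le\rho}(1,Y)(1+\delta P)f_0\,dx+\delta\int_{\{q\le\rho,\ \varphi(q,L)>\varphi(\zeta^2,L_0)\}}(1,Y)\,d\nu,$$

with the last integrand evaluated at $(x',b)$. The same argument applies along every convergent sequence of $(a,\ell)$. So the convergence is uniform, and the coefficient of $\delta$ is continuous in $(a,\ell)$.

By Lemma 4 and $|a|^2=O(\delta^{4/3})$, the limiting drift is

$$d^a=-(1-\alpha)a+O(\delta),\qquad d^\ell=\delta F(\ell)+o(\delta),$$

uniformly as $\delta\to0$. Choose $\delta$ and then $\eta$ so that the first two inequalities of (B4) hold with half their right sides. These choices do not depend on $r\le\eta^2$ or on $W$.

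For $k\ge2$, as $W\to\infty$, the drift $d_k$ tends uniformly to

$$\int Y(x,\theta_k)\,dU_k=-(\theta_k-\theta_k^*)+O(|\theta_k-\theta_k^*|^2).$$

Choose $r$ and then $W$ so that the third inequality also holds with half its right side.

On $\mathcal N$, every $p_k$ is bounded away from zero and $Y$ is bounded on the zones. Hence (B4) and a bound $p_k\ge c$ hold for all densities in an $L^1$ neighbourhood of the one constructed.

*Step 3: the random algorithm.* Start with $\ell\in K$, $|a|<\delta^{2/3}$ and $|\theta_k-\theta_k^*|<r$. Up to and including the first exit from $\mathcal N$, write

$$\theta_k(t)=\theta_k(0)+\sum_{i\le t}g_k(i)\,d_k(\theta(i-1))+e_k(t),\qquad g_k(i)=\gamma_k(i)\,p_k(\theta(i-1)).$$

By (4), $e_k$ is the sum of a martingale with second moment at most $C/n_0$ and a remainder of size at most $C/n_0$. For any fixed $\varepsilon'>0$, Doob's inequality gives $\sup_{k,t}|e_k(t)|\le\varepsilon'$ with probability at least $1-C/n_0$. Take $\varepsilon'<\min(r,\delta^{2/3})$ and work on this event.

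For $k\ge2$, the vector $y=\theta_k-\theta_k^*-e_k$ satisfies, by (B4),

$$|y(t)|\le(1-g_k(t))\,|y(t-1)|+g_k(t)(r+\varepsilon').$$

Hence $|\theta_k-\theta_k^*|\le r+2\varepsilon'<3r$. The same argument gives $|a|<3\delta^{2/3}$. The state can therefore leave $\mathcal N$ only when $\ell$ leaves $K$.

Let $\Lambda(\tau_t)$ be $\ell(t)$ minus the corresponding part of $e_1(t)$, and interpolate linearly. On $(\tau_{t-1},\tau_t)$ we have $\Lambda'=d^\ell/\delta$, which is within $\varepsilon/2$ of $F(\ell(t-1))$. Also $|\Lambda-\ell(t-1)|\le\varepsilon'+C/n_0$ there. By uniform continuity of $F$, for small $\varepsilon'$ and large $n_0$ the path $\Lambda$ is an $\varepsilon$-solution satisfying (6). Smaller values of $n_0$ are covered by enlarging $C$. ∎

*Proof of Theorem 2.*

*Step 1: a field that is not a gradient.* Let (2) fail at $(q_0,L_0)$, with $0<q_0<\rho$. Near $L_0$, define a $C^1$ function $\bar q(L)$ by $\varphi(\bar q(L),L)=\varphi(q_0,L_0)$, and put

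$$\sigma(L)=(\rho-\bar q(L))\,e^{-L/\kappa}.$$

Since $\bar q'=-\varphi_L/\varphi_q$, the failure of (2) means that $\sigma'(L_0)\ne0$. Restrict $L$ to an open interval about $L_0$ on which $0<\bar q<\rho$ and $\sigma'\ne0$.

In (B1) take $b=0$. Let $\nu$ be Lebesgue measure on a large ball in $x'$, times a probability density in $\zeta$ that concentrates at $\sqrt{q_0}$. On any compact set with $L$ in our interval, the resulting fields converge uniformly to

$$J_0(\ell)=e^{-L/\kappa}\int_{q<\bar q(L)}(z^2-\mathbf 1)\,dx' .$$

The domain of integration is $\{u>\sigma(L)\}$. It is an ellipsoid in $\mathbb R^{N-1}$, of volume

$$v(\ell)=C\,\bar q(L)^{(N-1)/2}e^{(L-\ell_N)/2}.$$

With $\Psi_0=\int(u-\sigma(L))_+\,dx'$, the formula for $\nabla u$ gives

$$HJ_0=\nabla\Psi_0+\sigma'(L)\,v(\ell)\,\mathbf 1 .$$

Choose affine coordinates $y_1,\ldots,y_N$, orthonormal for the inner product $H$, such that $y_1$ is proportional to $L-L_0$ and $\ell_N$ depends only on $y_1$ and $y_2$. Since $N\ge2$, we may take the coefficient of $y_2$ in $\ell_N$ to be $2\mu>0$. In these coordinates $H^{-1}\nabla$ is the ordinary gradient. Modulo gradients,

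$$J_0\ \equiv\ \beta(y_1)\,w(y_2)\,\partial_1\ \equiv\ -B(y_1)\,w'(y_2)\,\partial_2, \tag{B5}$$

where $\beta$ is continuous and nowhere zero, $w(y_2)=e^{-\mu y_2}-1$ and $B=\int_0^{y_1}\beta$. The last two fields differ by the gradient of $Bw$.

*Step 2: a trapping annulus.* For constants $\Gamma,E_0>0$ put

$$E_1(y_1)=\Gamma\int_0^{y_1}\frac B\beta,\qquad E_2(y_2)=\int_0^{y_2}\frac w{w'}=\frac{e^{\mu y_2}-1-\mu y_2}{\mu^2},\qquad E=E_1+E_2 .$$

Each $E_i'$ has the sign of $y_i$, and near zero it is asymptotic to a positive multiple of $y_i$. So $D_i=E_i(E_0-E_i)/E_i'$ extends continuously to zero.

Take $E_0$ so large that $y_1=0$ and $E_2\ge E_0/2$ force $\ell_N>A+1$ when $y_2>0$, and $\ell_N<-A-1$ when $y_2<0$. Then take $\Gamma$ so large that

$$K=\{E_0/4\le E\le4E_0,\ |y_n|\le2\ (n\ge3)\}$$

is a compact set with $L$ in our interval. For a small $\epsilon_0>0$ define

$$F_1=\beta w+\epsilon_0D_1,\qquad F_2=-\Gamma Bw'+\epsilon_0D_2,\qquad F_n=-y_n\quad(n\ge3).$$

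By (B5), $F$ is $(1+\Gamma)J_0$ plus a gradient. By Lemma 5, the system simulates $F$ on $K$.

Direct calculation gives

$$F\cdot\nabla E=\epsilon_0\,(E_0E-E_1^2-E_2^2).$$

Since $E^2/2\le E_1^2+E_2^2\le E^2$, this is positive at $E=E_0/2$ and negative at $E=3E_0$. So $F$ points strictly inwards on every face of

$$K_0=\{E_0/2\le E\le3E_0,\ |y_n|\le1\ (n\ge3)\}.$$

Moreover,

$$y_1F_2-y_2F_1=-\beta w'\,(y_1E_1'+y_2E_2')+O(\epsilon_0).$$

For small $\epsilon_0$, this has a fixed sign on $K$ and is bounded away from zero.

*Step 3: conclusion.* For small $\varepsilon$, an $\varepsilon$-solution starting in $K_0$ cannot leave $K_0$, and its polar angle in the $(y_1,y_2)$ plane moves in one direction at a speed bounded below.

Start $\ell(0)$ in the interior of $K_0$. On the event given by Lemma 5, (6) shows that $\ell(t)$ never leaves $K$. Hence $p_k\ge c$ for all $t$, and $\tau_t\to\infty$. The path $\Lambda$ crosses $y_1=0$ infinitely often with each sign of $y_2$. The increments of $\tau_t$ are at most $\delta/n_0$. By (6) and the choice of $E_0$, we get $\ell_N(t)>A$ infinitely often and $\ell_N(t)<-A$ infinitely often.

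Finally, $F$ does not vanish on $K$. For small $\varepsilon$, (B4) bounds $|h_1|$ away from zero on the compact set $\mathcal N$. This gives $\Delta\ge c$. ∎

*Proof of Theorem 3.* Since $H^{-1}=I-\mathbf 1\mathbf 1^T/\rho$, we can write $F=H^{-1}\nabla\Psi+\chi_1\mathbf 1$ with $\chi_1$ continuous. By Lemma 4(ii) and uniform approximation, we may suppose that on $K$

$$\chi_1=-e^{-L/\kappa}\int_{q\le\rho}P(x^2)f_0\,dx$$

for a polynomial $P$. Let $Q$ be a cube containing the zones of all $(0,\ell)$ with $\ell\in K$. Adding a constant to $P$ changes $\chi_1$ by a constant, and $\mathbf 1=H^{-1}\nabla(\rho L/\kappa)$. After adjusting $\Psi$, we may therefore suppose that $P(x^2)>0$ on $Q$.

For $0<b<1$, let $\nu$ be the image of $P(v^2)f_0(v)1_Q(v)\,dv$ under

$$v\mapsto(x',\zeta)=\bigl(bv'/v_N,\ b\sqrt\rho/v_N\bigr).$$

This map is a diffeomorphism on $\{v_N\ne0\}$, so $\nu$ has a density. At $x=(x',b)=bv/v_N$ we have

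$$q(x)=(b/v_N)^2q(v),\qquad\zeta^2=(b/v_N)^2\rho .$$

For $\varphi=-q$, the comparison in (B1) is $q(x)<\zeta^2$, which is the condition $q(v)<\rho$. If also $|v_N|\ge\sqrt b$, then $|z|^2=q(x)\le b\rho$. The mass of $\{|v_N|<\sqrt b\}$ tends to zero with $b$. Hence $J\to\chi_1\mathbf 1$ uniformly on $K$ as $b\to0$, and Lemma 5 applies. ∎

*Proof of Corollary 3.1.* Take Euclidean orthonormal coordinates $y_0,\ldots,y_{N-1}$ with $y_0$ along $\mathbf 1$. Theorem 3 allows any continuous $F_0$, together with $F_i=\partial\Psi/\partial y_i$ for $i\ge1$. For $N=2$ this includes every smooth field, and continuous fields follow by uniform approximation.

For general $N$ write $\partial=d/d\tau$ and $\pi(\partial)=\prod_{i=1}^{N-1}(\partial+i)$, and set

$$y_0=\pi(\partial)\,\xi,\qquad y_i=\frac{\pi(\partial)}{\partial+i}\,\xi,\qquad i=1(1)N-1 .$$

These $N$ polynomials in $\partial$ form a basis of those of degree less than $N$. So $y$ is a fixed invertible linear function of $(\xi,\ldots,\xi^{(N-1)})$. In these coordinates the given equation becomes $y_i'=y_0-iy_i$ for $i\ge1$, with $y_0'$ a continuous function of $y$. This has the required form, with $\Psi=\sum_{i\ge1}(y_0y_i-iy_i^2/2)$. ∎
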